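# Verifying That Every Run Is Merely Late: An Ackermann-Complete Problem for Time Window Temporal Logic with Early-Closing Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal relaxation of a time window temporal logic (TWTL) formula changes its deadlines and keeps its logical structure. This paper asks how hard it is to check that every run of a finite transition system satisfies some relaxation of a given formula. Negation is restricted to atomic propositions, and a window closes as soon as its task is done, as it does in the TWTL automata. We show that the problem is decidable and Ackermann-complete. It is already non-elementary in the size of the system for one fixed formula of nesting depth five. The hard formulae use disjunction inside windows. If instead a single relaxation must serve all runs, the problem is in EXPSPACE, and in polynomial time for each fixed formula.

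## I. Introduction

Time window temporal logic was developed by Vasile, Aksaray and Belta [1] to specify serial tasks with deadlines. Its characteristic feature is *temporal relaxation*. Each deadline of a formula $\phi$ may be shifted independently, which gives a formula $\phi(\boldsymbol\tau)$. A word satisfies $\phi(\infty)$ if it satisfies some $\phi(\boldsymbol\tau)$. Such a word does the right things, though perhaps not on time.

For a transition system, this suggests two requirements:

- one relaxation is satisfied by all runs;
- each run satisfies a relaxation of its own.

The first is the verification problem stated in [1, Sec. V-A]. The second says that the language of the system is contained in that of $\phi(\infty)$. The procedure of [1, Sec. VIII-C] works with an automaton for $\phi(\infty)$, and the two requirements are not distinguished there. They would coincide, by König's lemma, if extending a deadline always preserved satisfaction. However, concatenation passes control at the *first* completion of a task. A longer deadline can let an earlier attempt succeed, so that the next task starts at the wrong moment (Sec. VIII). In this paper, we show that the two requirements have very different complexities.

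Later work on TWTL addresses planning with relaxed specifications [2], robustness and monitoring [3], and optimization-based synthesis [4]. We know of no earlier complexity classification of either requirement. The closest results concern parametric LTL [5] and Prompt-LTL [6]. There satisfaction is monotone in each parameter, and asking for one valuation that serves all runs is PSPACE-complete. Parametric equality constraints lead to undecidability, both in LTL [5] and in timed automata [7].

We borrow three ideas. The upper bound uses a finite form of Birkhoff's argument for the existence of uniformly recurrent points [8]. The lower bound stores counters as offsets between clocks with an unknown common period, as is done for parametric timed automata [7], [9]. It also runs a counter machine under an Ackermannian budget, as in [10]. The main new ingredient is the TWTL formula that enforces this budget.

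For formulae with atomic negation and early-closing windows, the contributions of this paper are: 1) a proof that the per-run requirement is decidable and can always be refuted by an ultimately periodic run when it fails; 2) a matching Ackermann lower bound, with fixed formulae that are hard for each finite level of the fast-growing hierarchy from Tower upward; 3) systems in which every run is merely late, but by a fast-growing amount; and 4) an exponential-space procedure for the requirement with a single relaxation.

## II. Preliminaries

A *factor* of a word is a block of consecutive letters. A transition system $\mathcal T$ has a finite state set $X$, an initial state, a transition relation, and a labeling of states by sets of atomic propositions. We assume that every state has a successor. A *run* is an infinite path from the initial state, and it satisfies a formula if its output word does. A *lasso* is an ultimately periodic run.

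We use the fast-growing functions
$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{(x+1)}(x),\qquad F_\omega(x)=F_{x+1}(x),$$
where the exponent denotes iteration. For $3\le\alpha\le\omega$, the class $\mathbf F_\alpha$ of [11] consists of the problems decidable in time $F_\alpha(e(n))$ for some $e\in\mathscr F_{<\alpha}$. Here $\mathscr F_{<\alpha}$ contains the functions computable in time bounded by a fixed iterate of some $F_k$ with $k<\alpha$. Hardness refers to reductions in $\mathscr F_{<\alpha}$. The classes $\mathbf F_3$ and $\mathbf F_\omega$ are called Tower and Ackermann. By [11, Lemma 4.6],
$$\text{for all }e,e'\in\mathscr F_{<\alpha}\text{ there is }e''\in\mathscr F_{<\alpha}\text{ with }e\circ F_\alpha\circ e'\le F_\alpha\circ e''.\tag{1}$$

## III. Time Window Temporal Logic

As in [1, Assumption 1(i)], negation is applied only to atomic propositions. The syntax is
$$\phi::=H^d l\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\phi_1\cdot\phi_2\mid[\phi_1]^{[a,b]},$$
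where $l$ is $\top$, an atomic proposition, or the negation of one of these. We write $l$ for $H^0l$. The last construct is a *window* with *deadline* $b$. Constants may be written in binary.

**Definition III.1** (Completion time). For a word $\mathbf o$ and a start time $t$, define $f_\phi(t)\in\mathbb N\cup\{\infty\}$ as follows:

- $f_{H^dl}(t)=t+d$ if $l$ holds at $t,\dots,t+d$, and $\infty$ otherwise;
- $f_{\phi_1\wedge\phi_2}=\max(f_{\phi_1},f_{\phi_2})$ and $f_{\phi_1\vee\phi_2}=\min(f_{\phi_1},f_{\phi_2})$;
- $f_{\phi_1\cdot\phi_2}(t)=f_{\phi_2}(f_{\phi_1}(t)+1)$, where $f_{\phi_2}(\infty)=\infty$;
- $f_{[\psi]^{[a,b]}}(t)=\min_{t'\ge t+a}f_\psi(t')$ if this minimum is at most $t+b$, and $\infty$ otherwise.

The formula *fails* from $t$ if $f_\phi(t)=\infty$. The word satisfies $\phi$ if $f_\phi(0)<\infty$.

**Remark III.1.** The value $f_\phi(t)$ is the least $t_2$ with $\mathbf o_{t,t_2}\models\phi$ in the sense of [1], except for one clause. The window clause displayed in [1, Sec. III], and repeated in [3], makes a window last until its deadline. Under that clause $[A]^{[0,5]}\cdot B$ requires $B$ at time 6. The automata of [1, Algs. 8 and 9, Fig. 3] instead require $B$ right after the first $A$. We use this *early-closing* reading throughout, and claim nothing about the other one.

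An *instance* of $\phi$ is obtained by choosing a new deadline for each occurrence of a window. It is a *relaxation* if it is feasible, that is, $b-a\ge\|\psi\|$ for each window $[\psi]^{[a,b]}$ [1, Remark IV.1]. The time bound $\|\cdot\|$ is $d$ for a hold, $b$ for a window, the maximum for $\wedge$ and $\vee$, and the sum plus one for concatenation.

The *depth* of a formula is the maximal number of nested windows. Its *size* ignores deadlines:
$$s(H^dl)=d+1,\qquad s([\psi]^{[a,b]})=s(\psi)+a+1,$$
and $s(\phi_1\circ\phi_2)=s(\phi_1)+s(\phi_2)+1$ for each binary operator $\circ$.

## IV. Problem Formulation

### A. Two verification problems

**Problem IV.1** (Per-run verification). Given $\mathcal T$ and $\phi$, decide whether every run of $\mathcal T$ satisfies some relaxation of $\phi$.

**Problem IV.2** (Uniform verification). Given $\mathcal T$ and $\phi$, decide whether some relaxation of $\phi$ is satisfied by every run of $\mathcal T$.

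### B. Overview of the solution

Every sufficiently long path contains a stretch in which each task is completed either frequently or not at all. Closing a loop inside this stretch gives a lasso on which nothing new happens, whatever the deadlines. This makes Problem IV.1 decidable (Sec. V).

In Sec. VI we build a *timer*. It is a formula with a relaxation that holds on any given periodic input, although a carefully graded input of enormous length satisfies none of its instances. In Sec. VII a counter machine runs beside the timer, and a run escapes all relaxations only if the machine halts.

## V. Properties of TWTL

In this section, $\phi$ has size $s$ and depth $D$.

**Proposition V.1** (Locality).

1. Whether $f_\psi(t)\le t+\ell$, and if so the value of $f_\psi(t)-t$, depends only on the factor $o_t\dots o_{t+\ell}$ and on the numbers $\min(b,\ell)$, where $b$ ranges over the deadlines of $\psi$.
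2. For every relaxation of $\phi$ and every $N\ge1$, there is a relaxation with the same numbers $\min(b,N)$ and with all deadlines at most $sN$.

*Proof.* Part 1 follows by structural induction, because only invocations that start and complete in $[t,t+\ell]$ matter. For part 2, work from the inside out, and replace each deadline $b\ge N$ by the least feasible value that is at least $N$. No deadline increases, so the other windows remain feasible. Inductively, $\|\psi\|\le s(\psi)N$ for every subformula $\psi$. ∎

**Proposition V.2.** Let $p\ge0$ and $1=g_0\le\dots\le g_D$. Suppose that, for each $k<D$, every factor of $\mathbf o$ of length $sg_k$ that starts at a position $\ge p$ also starts in every interval of $g_{k+1}$ consecutive positions $\ge p$. Then every instance of $\phi$ satisfied by $\mathbf o$ completes before time $p+sg_D$.

*Proof.* We show by induction that, for a subformula $\psi$ of depth at most $k$,
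$$f_\psi(t)<\infty\ \Longrightarrow\ f_\psi(t)<\max(t,p)+s(\psi)g_k.$$
This is immediate for holds and binary operators. Consider a window with body $\psi'$ whose minimum is attained at $t'$, and let $u=\max(t+a,p)$.

If $t'\le u$, apply the induction hypothesis at $t'$. Otherwise, that hypothesis shows that $\psi'$ completes within the factor of length $sg_{k-1}$ at $t'$. This factor also starts in $[u,u+g_k)$. By locality, the minimum is less than $u+g_k+s(\psi')g_{k-1}$, which is at most the required bound. ∎

**Definition V.1** (Recurrent word). A finite word $w$ is $(0,\ell)$-*recurrent* if some factor of length $\ell$ occurs in it twice. It is $(k+1,\ell)$-*recurrent* if there is $g\ge\ell$ such that $w$ is $(k,sg)$-recurrent and every factor of $w$ of length $\ell$ occurs in every factor of $w$ of length $g$.

Let $n=\max(|X|,s,2)$. Put $R_0(\ell)=n^\ell+\ell$. Put $R_{k+1}(\ell)=r_{n^\ell}$, where $r_0=\ell$ and $r_{j+1}=R_k(sr_j)$.

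**Proposition V.3.** Every word over $X$ of length $R_k(\ell)$ has a $(k,\ell)$-recurrent factor. Moreover, $R_D(s)\le F_{D+2}(3n^n)$.

*Proof.* The case $k=0$ is the pigeonhole principle. For $k+1$, we show by induction on $j$ that a word of length $r_j$ with at most $j$ distinct factors of length $\ell$ has a $(k+1,\ell)$-recurrent factor. The case $j=0$ is vacuous.

Take such a word for $j+1$. If one of its factors of length $r_j$ has at most $j$ distinct factors of length $\ell$, the hypothesis for $j$ applies. Otherwise each factor of length $r_j$ contains all $j+1$ of them. Then any $(k,sr_j)$-recurrent factor works with $g=r_j$, and one exists by the hypothesis for $k$. Taking $j=n^\ell$ proves the first statement.

For $\ell\ge n$ we have $R_0(\ell)\le F_2^{(2)}(\ell)$. Suppose that $R_k\le F_{k+2}^{(2)}$ on $[n,\infty)$. Since $sx\le F_2(x)$ there,
$$R_{k+1}(\ell)\le F_{k+2}^{(3\ell^\ell)}(\ell)\le F_{k+3}(3\ell^\ell)\le F_{k+3}^{(2)}(\ell).$$
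The second statement follows from $R_D(s)\le R_D(n)$. ∎

**Theorem V.4.** Let $N=R_D(s)$. If every lasso of $\mathcal T$ satisfies a relaxation of $\phi$, then every run completes, before time $N$, a relaxation whose deadlines are at most $sN$.

*Proof.* Let $\mathbf x$ be a run. Its first $N$ states contain a $(D,s)$-recurrent factor $w$, with witnesses $g_1,\dots,g_D$. Inside $w$, a factor of length $sg_D$ occurs at two positions $p<p'$ of $\mathbf x$. Consider the lasso
$$\mathbf x'=x_0\dots x_{p-1}(x_p\dots x_{p'-1})^\omega.$$
It agrees with $\mathbf x$ before time $p'+sg_D$. Hence each of its factors of length at most $sg_D$ that starts at a position $\ge p$ is a factor of $w$.

Prop. V.2 therefore applies to $\mathbf x'$. A relaxation satisfied by $\mathbf x'$ completes before time $p+sg_D\le N$, within the common prefix. It remains to apply Prop. V.1. ∎

## VI. Timer Construction

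Fix $L\ge1$. In this section, we construct a timer $\Omega_L$ of depth $L+3$. We write $[\psi]$ and $[\psi]_1$ for windows with $a=0$ and $a=1$. Their nominal deadlines are any feasible values. The main difficulty is that different occurrences of a subformula have unrelated deadlines in an instance.

### A. Slots and tests

A *slotted word* is divided into slots of 12 steps, called phases $0,\dots,11$. The proposition $\langle i\rangle$ holds exactly in phase $i$. All other propositions are constant on each slot. The *label* of a slot consists of:

- the parity of its index;
- a proposition $M$, which says that the slot is *marked*;
- tags $c_0,\dots,c_L\in\{0,1,*_1,*_2,*_3\}$, with $c_L\notin\{0,1\}$.

Any condition on the label can be written as a TWTL formula that either completes at its start time or fails.

**Definition VI.1** (Consistency). Slots $p<q$ are *$k$-consistent* if either $c_k(p)\in\{0,1\}$ and $q-p\equiv c_k(p)\pmod 2$, or $(c_k(p),c_k(q))$ is $(*_3,*_2)$ or $(*_2,*_1)$. This depends only on the two labels.

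For $\pi=\pi_0\dots\pi_{k-1}\in\{0,1\}^k$ with $0\le k\le L$, let $C_\pi$ say that the slot is marked and $c_j=\pi_j$ for all $j<k$. Let $\pi|j$ be the prefix of length $j$. Define
$$E_\pi=\langle3\rangle\wedge M\wedge\bigwedge_{j<k}\big(\neg C_{\pi|j}\vee[E_{\pi|j}]_1\big).\tag{2}$$

An instance of $E_\pi$ can start and complete only in phase 3. Let $\varepsilon(u)$ be the slot in which it completes when started in slot $u$. We call $u$ a *match* if $\varepsilon(u)<\infty$, and we put
$$G(u)=\min_{u'>u}\varepsilon(u').$$
Let $G_j$ be the corresponding function for the copy of $E_{\pi|j}$ displayed in (2). All these functions are nondecreasing.

A slot $u$ is *subject to test $j$* if it satisfies $C_{\pi|j}$. It *passes* that test if $12(G_j(u)-u)\le b_j$, where $b_j$ is the deadline of the $j$-th displayed window. The matches are the marked slots that pass all tests to which they are subject. For a match $u$,
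$$\varepsilon(u)=\max\big(\{u\}\cup\{G_j(u):u\text{ is subject to test }j\}\big).\tag{3}$$

### B. Alarms

We next build a formula that detects two matches of the *same* instance of $E=E_\pi$. Let
$$\sigma=(\langle0\rangle\wedge H^2\top)\vee(\langle1\rangle\wedge H^1\top)\vee\langle2\rangle.$$
If $\psi$ starts and completes only in phase 3, put $\psi^{3}=\sigma\cdot\psi$, and $\psi^{i}=\sigma\cdot\psi\cdot H^{i-4}\top$ for $4\le i\le10$. The formula $\psi^i$ behaves identically from phases 0, 1 and 2 of a slot, and fails from the other phases. It runs $\psi$ from that slot and then waits for phase $i$.

For conditions $U$ and $Z$ on labels, define
$$\begin{aligned}
Y&=E\wedge[E]_1,\\
\beta&=E^3\wedge(\neg Z\vee E^4)\wedge\big(\langle0\rangle\vee(\langle1\rangle\wedge E^5)\big),\\
\theta&=\Big(([\beta]\cdot\neg\langle4\rangle)\wedge\big(\langle1\rangle\vee(\langle2\rangle\wedge Y^6)\big)\Big)\cdot\langle7\rangle,\\
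\chi&=U\wedge\big((\theta\vee Y^8)\cdot\langle9\rangle\big)\wedge(\neg\langle0\rangle\vee Y^{10}),\\
\mathrm{Alarm}(E,U,Z)&=\big[\,[\chi]\cdot\langle11\rangle\,\big].
\end{aligned}$$

**Proposition VI.1.** The following hold on every slotted word.

1. Suppose that an instance of $\mathrm{Alarm}(E,U,Z)$ is satisfied. Then some instance of $E$ has matches $p<q$ such that $p$ satisfies $U$, $q$ satisfies $Z$, and every match $r>p$ violating $Z$ has $\varepsilon(r)>\varepsilon(q)$.
2. Suppose that a relaxation of $E$ has consecutive matches $p<q$ satisfying $U$ and $Z$, respectively, and that $\varepsilon(u)-u$ is a constant $\delta$ over all matches $u\ge p$. Then a relaxation of $\mathrm{Alarm}(E,U,Z)$ is satisfied.

*Proof.* The formula $\theta$ can succeed only from phases 1 and 2, and it completes in phase 7. The formula $\chi$ can succeed only from phases 0, 1 and 2. From phases 1 and 2 it can complete only in phase 9.

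1) Some invocation of $[\chi]$ completes in phase 10. Its minimum is therefore attained from phase 0 of a slot $p$. This slot satisfies $U$, and $Y^8$ succeeds from it. If $\theta$ failed from phase 1 or 2 of $p$, then $\chi$ would complete from that phase one step after $Y^8$, contradicting minimality. So $\theta$ succeeds from both phases.

Use the instance of $E$ in the first conjunct of $\beta$. If $\beta$ completes in phase 5, then it started in phase 1, and it completes strictly earlier from phase 0 of the same slot. Hence $[\beta]$ can complete in phase 5 only if it is invoked in phase 1 of a match.

Success of $\theta$ from phase 1 forces $[\beta]$ to complete in phase 5, so $p$ is a match. Success from phase 2 forces $[\beta]$ to complete in phase 4. That minimum is attained at a match $q>p$ satisfying $Z$, and it lies in a slot $\ge\varepsilon(q)$. From a match $r>p$ violating $Z$, the formula $\beta$ can complete in phase 3 of slot $\varepsilon(r)$. Minimality gives $\varepsilon(r)>\varepsilon(q)$.

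2) Give every copy of $E$ the stated deadlines. Choose the other deadlines sufficiently large, from the inside out. From slot $p$, the formula $Y$ completes in slot $q+\delta$. From later slots it fails or completes in a later slot.

From phase 1 of $p$, the window $[\beta]$ completes in phase 5 of slot $p+\delta$. From phase 2, it completes in phase 4 of slot $q+\delta$. In both cases $\theta$ completes before $Y^8$, so the check $\langle9\rangle$ fails. From phase 0 of $p$, the formula $\chi$ completes in phase 10 of slot $q+\delta$. Starts in later slots cannot improve on this, since they need $Y^8$ to complete. Thus $[\chi]\cdot\langle11\rangle$ succeeds from phase 0 of $p$. ∎

**Definition VI.2** (Timer). The formula $\Omega_L$ is the disjunction of $\mathrm{Alarm}(E_\pi,U,Z)$ over all $\pi\in\{0,1\}^k$ with $k\le L$ and all labels $\lambda$ satisfying $C_\pi$. Here $U$ says that the label is $\lambda$. The condition $Z$ holds for the labels $\lambda'$ that satisfy $C_\pi$ and for which $(\lambda,\lambda')$ is not $k$-consistent.

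Since $E_\pi$ has depth $k$, the timer has depth $L+3$.

### C. Graded sets

A *scale* is a sequence $\gamma_1<\dots<\gamma_V$ of positive integers of alternating parity. In a finite set $\rho\subset\mathbb N$, write $h^+$ for the successor of $h$. An element is *inner* if it is not among the last three.

**Definition VI.3** (Graded set). A finite set $\rho$ is *0-graded* if $|\rho|\le3$. It is *$(j+1)$-graded* if there is a scale $\gamma$ such that:

- each inner $h$ has $h^+-h=\gamma_v$ for some $v$, called its *rank*;
- the ranks of consecutive inner elements differ by exactly one;
- every cell is $j$-graded, where a *cell* is a maximal set of inner elements of equal rank with no element of smaller rank between them.

By induction, initial segments of a $j$-graded set are $j$-graded, and every $j$-graded set is $(j+1)$-graded.

**Proposition VI.2.** For every $n\ge1$ there is an $L$-graded set with at least $F_{L+1}(n)$ elements whose gaps are at most $7n$.

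*Proof.* See App. IX-A. ∎

An $L$-graded set $\rho_0$, together with the scales that witness its grading, determines a slotted word as follows. Call $\rho_0$ the 0-cell, and call the cells of a $k$-cell $(k+1)$-cells. Mark exactly the slots in $\rho_0$. If $h$ is inner in a $k$-cell, set $c_k(h)=(h^+-h)\bmod2$, with the successor taken in that cell. If $h$ is the $i$-th element from the end of the cell and $i\le3$, set $c_k(h)=*_i$. Set all remaining tags to $*_1$.

We call the result a *graded word*. Consecutive elements of a $k$-cell are $k$-consistent. For $|\pi|=k$, each slot satisfying $C_\pi$ belongs to a $k$-cell, all of whose elements satisfy $C_\pi$.

The next proposition controls the effect of unrelated deadlines.

**Proposition VI.3.** In a graded word, let $\rho$ be a $k$-cell whose elements satisfy $C_\pi$, where $|\pi|=k$. For every instance of $E_\pi$, one of the following holds simultaneously for all inner $h\in\rho$:

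- (i) $G(h)=h+\delta\le h^{++}$, for a constant $\delta$;
- (ii) $G(h)=h^++\delta\le h^{++}$, for a constant $\delta$;
- (iii) $G(h)=K$, for a constant $K$ with $\max\rho\le K\le\infty$.

*Proof.* See App. IX-B. ∎

### D. Correctness

**Theorem VI.4.** Every ultimately periodic slotted word with infinitely many marked slots satisfies a relaxation of $\Omega_L$.

*Proof.* We consider only slots in the periodic part. Suppose that we have $\pi\in\{0,1\}^k$ and a relaxation of $E_\pi$ such that, for some $\delta$:

- its matches form a nonempty periodic set and satisfy $C_\pi$;
- every match $u$ has $\varepsilon(u)=u+\delta$, and $\|E_\pi\|=12\delta$.

This holds for $k=0$ with $\delta=0$. If two consecutive matches are not $k$-consistent, Prop. VI.1(2) finishes the proof.

Otherwise no match has a starred tag $c_k$, since the countdown would reach $*_1$, which has no consistent successor. Hence $k<L$, and the tag $c_k$ of each match is the parity of its distance to the next match. Let $g$ be the least such distance, and append $g\bmod2$ to $\pi$. Keep the first $k$ tests. In the new test, use the present relaxation of $E_\pi$ as the body, with the feasible deadline $12(g+\delta)$.

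The new matches are the old matches at distance $g$ from the next one. So the two properties hold for $k+1$, with $g+\delta$ in place of $\delta$. The process must stop by $k=L$. ∎

**Theorem VI.5.** A graded word satisfies no instance of $\Omega_L$.

*Proof.* Suppose that it does. Take $\pi\in\{0,1\}^k$, an instance of $E_\pi$, and matches $p<q$ from Prop. VI.1(1). Both slots satisfy $C_\pi$, so they are subject to all $k$ tests. By (3), every match $r\in(p,q]$ has $\varepsilon(r)\le\varepsilon(q)$, and therefore satisfies $Z$. Thus:

$(\dagger)$ Every match $r\in(p,q]$ satisfies $C_\pi$, and $(p,r)$ is not $k$-consistent.

We show by induction on $j\le k$ that $p$ and $q$ lie in a common $j$-cell $\rho_j$, and that all elements of $\rho_j\cap[p,q]$ pass tests $0,\dots,j-1$. This is clear for $j=0$.

Let $j<k$. The slots $p$ and $q$ are inner in $\rho_j$, because their tags $c_j$ equal $\pi_j$. Let $v$ be the larger of their ranks. By Prop. VI.3, the quantity $G_j(h)-h$ on inner elements of $\rho_j$ is constant, or increases with the rank of $h$, or decreases with $h$. Since $p$ and $q$ pass test $j$, so does every element of $\rho_j\cap[p,q]$ of rank at most $v$.

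An element of this set with rank $v-1$ would have $c_j\ne\pi_j$. It would be subject to no later test, so it would be a match contradicting $(\dagger)$. Ranks change by one at a time, so all ranks in $\rho_j\cap[p,q]$ are at least $v$. Hence $p$ and $q$ lie in a common cell of rank $v$, which completes the induction.

The successor of $p$ in $\rho_k$ is now a match in $(p,q]$, and it is $k$-consistent with $p$. This contradicts $(\dagger)$. ∎

## VII. Solution

All results in this section concern atomic negation and early-closing windows.

### A. Per-run verification

**Theorem VII.1.** Per-run verification is Ackermann-complete. For formulae of depth at most $D$, where $D\ge1$ is fixed, it is in $\mathbf F_{D+2}$. For each $D\ge5$ there is a single formula of depth $D$ for which it is $\mathbf F_{D-2}$-hard, with the transition system as the only input.

*Proof.* By Thm. V.4, it suffices to examine all initial paths with $N$ states and all relaxations with deadlines at most $sN$. This takes time elementary in $N$ and the input length. The upper bounds follow from Prop. V.3 and (1).

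For the lower bounds, let $\mathcal M$ be a deterministic machine with counters 1 and 2, both initially zero. Each step tests the counters for zero and changes counter $i$ by $\Delta_i\in\{-1,0,1\}$, without making it negative. Add a dummy counter 0 with $\Delta_0=0$. Given $L,n\ge1$, we build a system and a formula.

*The system.* It generates slotted words with additional propositions $A_i,B_i$ for $i=0,1,2$, and $I$. Slot 0 is unmarked, has all tags $*_1$, and carries $A_0,A_1,A_2$. The system then proceeds in rounds. All waiting times not fixed below are chosen nondeterministically.

- A round starts with a slot carrying $B_0$, strictly after all the $A_i$ of the previous round or of slot 0. It contains exactly one slot with $B_1$ and one with $B_2$.
- In the first round, all three $B_i$ occur in the same slot. This slot alone carries $I$.
- Counter $i$ is read as zero if and only if $B_i$ occurs in the starting slot of the round. This determines the step of $\mathcal M$. The system places $A_i$ exactly $2+\Delta_i$ slots after $B_i$.
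- If the round starts in the halting state, no $A_i$ is placed. Once the three $B_i$ have occurred, the system may *stop* at any time. From then on it generates only unmarked slots.

Until it stops, the system chooses marks and tags freely, except that any $7n$ consecutive slots must contain a mark. Finitely many states suffice for all of this.

Suppose that, for each $i$, the distance from $A_i$ to the next $B_i$ is always the same. The first round makes the three distances equal. The offset of $B_i$ from $B_0$ then starts at zero and changes by $\Delta_i$ in each round. So the simulation of $\mathcal M$ is faithful.

*The formula.* Let $\Phi_L=\Omega_L\vee\mathrm{Err}_0\vee\mathrm{Err}_1\vee\mathrm{Err}_2$, where
$$\mathrm{Err}_i=\Big[\big(A_i\wedge\langle0\rangle\wedge([B_i\wedge\langle0\rangle]\vee[B_i\wedge\langle1\rangle])\big)\cdot\langle2\rangle\Big]\cdot\neg I.$$
Let $b$ and $b'$ be the two inner deadlines. Consider an $A_i$ whose next $B_i$ is $y$ slots away. The body of the outer window succeeds there exactly when $b<12y<b'$, and it completes in the slot of that $B_i$.

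If all these distances are equal, the body either never succeeds or first completes in the slot carrying $I$. Then no instance of $\mathrm{Err}_i$ is satisfied. If some finite distance $y$ differs from the first, then $b=12y-1$, $b'=12y+1$ and a large outer deadline give a satisfied relaxation.

*If $\mathcal M$ does not halt, the answer is yes.* A lasso that never stops satisfies a relaxation of $\Omega_L$, by Thm. VI.4. A lasso that stops is unfaithful, so it satisfies a relaxation of some $\mathrm{Err}_i$. By Thm. V.4, every run satisfies a relaxation of $\Phi_L$.

*If $\mathcal M$ halts in $T$ steps and $(T+3)^2\le F_{L+1}(n)$, the answer is no.* Take the faithful simulation with distance $y=T+1$. It finishes by slot $(T+3)^2$. Label the slots by the graded word of the set from Prop. VI.2, translated to begin at slot 1, and stop after its last element. By Thm. VI.5, this run satisfies no instance of $\Phi_L$.

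*The reduction.* Consider a language in $\mathbf F_\alpha$, where $3\le\alpha\le\omega$, and an input $w$. Two-counter machines simulate Turing machines with elementary overhead in time [12]. By (1), we can therefore build a machine $\mathcal M$ that runs forever if $w$ is rejected, and otherwise halts in $T$ steps with $(T+3)^2\le F_\alpha(n)$. Here $n=e(|w|)$ for a fixed $e\in\mathscr F_{<\alpha}$.

For finite $\alpha$, take $L=\alpha-1$. The formula $\Phi_L$ is then fixed and has depth $\alpha+2$. For $\alpha=\omega$, take $L=n$. In both cases we have reduced the complement of the language to Problem IV.1, and $\mathbf F_\alpha$ is closed under complement. ∎

In particular, the problem is Tower-hard for the single formula $\Phi_2$. It cannot be solved by searching the product of $\mathcal T$ with a finite automaton that depends only on the formula.

**Corollary VII.2.** Fix $L\ge1$. For every $n\ge1$ there is a system with $O(n)$ states in which every run satisfies a relaxation of $\Omega_L$, but some run satisfies only relaxations with a deadline of at least $F_{L+1}(n)$.

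*Proof.* Use the system above without the machine and without stopping. The first claim follows from Thms. VI.4 and V.4. Take a run that agrees with the graded word above through its last mark. By Thm. VI.5 and locality, no instance completes during that prefix. The outermost deadline of a satisfied alarm is at least its completion time. ∎

### B. Uniform verification

**Theorem VII.3.** Uniform verification is in EXPSPACE. For each fixed formula, it can be solved in time polynomial in the size of $\mathcal T$.

*Proof.* See App. IX-C. ∎

## VIII. Case Study

The two problems already differ for a simple serial task. Let
$$\phi=\big[A\cdot[B]^{[0,b]}\big]\cdot C.$$
Consider a system with exactly two output words:
$$\begin{aligned}
\mathbf o&=\{A\},\emptyset,\{B\},\{C\},\emptyset,\emptyset,\dots\\
\mathbf o'&=\{A\},\emptyset,\{B\},\emptyset,\{A\},\{B\},\{C\},\emptyset,\dots
\end{aligned}$$
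With a large outer deadline, $\mathbf o$ satisfies $\phi$ exactly when $b\ge1$. On $\mathbf o'$, any $b\ge1$ closes the outer window at time 2, and $C$ is missing at time 3. With $b=0$, the first attempt times out and the second succeeds.

Per-run verification thus has answer yes, and uniform verification has answer no. The example also shows that the monotonicity stated in [1, Prop. VI.4] fails for early-closing windows.

## IX. Conclusion

In this paper, we studied whether all runs of a finite system meet a TWTL specification up to a change of deadlines. With atomic negation and early-closing windows, the problem is Ackermann-complete when each run chooses its own deadlines. It is in EXPSPACE when the deadlines are shared. For one and the same formula, exchanging the two quantifiers turns a polynomial-time problem into a Tower-hard one.

We have not determined the exact level of per-run verification at each fixed depth, or the exact complexity of uniform verification. Our lower bounds also leave open the case of formulae with no disjunction inside windows.

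## X. Appendices

The three appendices below are cited in the text as IX-A, IX-B and IX-C.

### A. Proof of Prop. VI.2

Call $(V,B)$ *$j$-attainable* if, for every scale with at least $V$ terms, there is a $j$-graded set that has all gaps in the scale and contains an increasing sequence of $B$ elements of alternating parity.

Fix a scale $\gamma$. The *weight* of a word over $\{1,\dots,V\}$ is the sum of $\gamma_v$ over its letters $v$. Place each letter at the weight of the preceding prefix, and add a final point at the total weight. This turns the word into a set whose gaps are prescribed by the letters. Cells of a word are defined as for sets, with letters as ranks. The cells of the resulting set are initial segments of the cells of the word.

*Base construction.* Put $w_V=V$ and $w_v=v\,w_{v+1}\,v\,w_{v+1}\,v$. The word $w_1$ has $2^{V+1}-3$ letters, adjacent letters differ by one, and cells have at most three elements. Its gaps alternate in parity, so at least $2^V-2$ of them are odd. Hence $(V,2^V-1)$ is $j$-attainable for every $j\ge1$.

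*Iteration.* Let $V\ge2$ and $m_{V-1}=2$, and suppose that $(m_{v+1},m_v)$ is $j$-attainable for $v=V-2,\dots,1$. We show that $(V,m_1)$ is $(j+1)$-attainable. To this end we construct words $w_v$ over $\{v,\dots,V\}$ such that:

- $w_v$ begins and ends with $v$, and adjacent letters differ by one;
- all cells of $w_v$ are $j$-graded;
- some $m_v$ occurrences of $v$ have positions of alternating parity.

Start with $w_{V-1}=(V-1)\,V\,(V-1)$. This works because $\gamma_{V-1}+\gamma_V$ is odd.

Given $w_{v+1}$, consider its prefixes $u$ that end at the $m_{v+1}$ chosen occurrences of $v+1$. The weights of the words $vu$ form a scale. Choose a $j$-graded set with gaps in this scale and with $m_v$ elements of alternating parity. If its successive gaps correspond to $u_1,\dots,u_r$, put
$$w_v=v\,u_1\,v\,u_2\cdots v\,u_r\,v.$$
The cell of rank $v$ is a translate of the chosen set. Every other cell is a translate of an initial segment of a cell of $w_{v+1}$. So the three properties hold, and $w_1$ gives the required set.

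*Growth.* We claim that $(7x,7F_{j+1}(x))$ is $j$-attainable for all $j,x\ge1$. For $j=1$ this follows from $2^{7x}-1\ge7F_2(x)$, where $F_2(x)=2^{x+1}(x+1)-1$.

For $j+1$, apply the iteration with $V=7x$. It has $V-2\ge2x+2$ steps. In the first $x+1$ steps use $m\mapsto2^m-1$, which leads from 2 to at least $7x$. In the next $x+1$ steps use $7y\mapsto7F_{j+1}(y)$, which leads to $7F_{j+2}(x)$. In any remaining steps use $m\mapsto2^m-1\ge m$.

The proposition follows by taking $j=L$ and the scale $1,2,\dots,7n$. ∎

### B. Proof of Prop. VI.3

We use induction on $k$, and may assume that $\rho$ has an inner element. Let $\rho=\rho_k\subset\dots\subset\rho_0$ be the chain of cells containing $\rho$, and let $J=[\min\rho,\max\rho]$. The notation $h^+$ refers to $\rho$.

For $j<k$, let $v_j$ be the rank in $\rho_j$ of the elements of $\rho_{j+1}$. Def. VI.3 gives two facts:

- Every element of $\rho_j\cap J$ is inner in $\rho_j$ and has rank at least $v_j$, with equality exactly on $\rho_{j+1}$.
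- If $u\in\rho_{j+1}$ is not its last element, then the $\rho_j$-successor of $u$ has rank $v_j+1$.

By the induction hypothesis, $G_j$ has one of the three types on $\rho_j$. Call test $j$ *exact* if $G_j$ has type (ii) and the elements of $\rho_j\cap J$ that pass it are precisely those of rank $v_j$. Let $i$ be the first test that is not exact, with $i=k$ if there is none. The marked slots of $J$ that survive tests $0,\dots,i-1$ are then precisely those of $\rho_i\cap J$.

For $u\in\rho_i\cap J$, put $e(u)=\max(u,G_0(u),\dots,G_{i-1}(u))$. For each $j<i$, these slots all have the same gap in $\rho_j$, so $e(u)-u$ is constant. Moreover, $G_j(u)$ is at most the second $\rho_j$-successor of $u$. By the second fact, $e(u)$ is therefore at most the $\rho_i$-successor of $u$, whenever that exists.

*Case 1: $i=k$.* The matches in $J$ are the elements of $\rho$, and $\varepsilon=e$ on them. For inner $h$ we have $e(h^+)\le h^{++}$, while later matches start at or after $h^{++}$. Hence $G(h)=e(h^+)$, which is type (ii).

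*Case 2: $i<k$, and no element of $\rho_i\cap J$ passes test $i$.* There is no match in $J$, so $G$ has type (iii).

In the remaining cases, $i<k$ and some element passes test $i$. For inner $h\in\rho$, let $\hat h$ be its $\rho_i$-successor. Then $\hat h<h^+$, and $\hat h-h$ does not depend on $h$. The slot $\hat h$ has rank $v_i+1$, so $c_i(\hat h)\ne\pi_i$, and it is subject to no test after test $i$.

*Case 3: $G_i$ has type (iii), with constant $K$.* Every match in $J$ has $\varepsilon\ge K\ge\max\rho$. Later matches start after $\max\rho$. Thus $G(h)\ge\max\rho$ for all inner $h$.

Let $z$ be the last inner element of $\rho$. Suppose that there is a match in $J$ at or before $z$. Then $\hat z$ also passes test $i$, because it is closer to $K$. So it is a match, and $\varepsilon(\hat z)=K$, since $e(\hat z)\le z^+\le K$. Consequently, matches at or before $z$ never improve the minimum defining $G$. We obtain $G(h)=G(z)$ for all inner $h$, which is type (iii).

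*Case 4: $G_i$ has type (i) or (ii).* The elements of $\rho_i\cap J$ that pass test $i$ are all of them in type (i), and those up to some rank in type (ii). The test is not exact, so those of rank $v_i+1$ pass in either case. Thus $\hat h$ is the first match after $h$, and
$$\varepsilon(\hat h)=\max\big(e(\hat h),G_i(\hat h)\big)=h+\delta$$
for a constant $\delta$. This value is at most the second $\rho_i$-successor of $\hat h$, hence at most $h^{++}$.

Later matches in $J$ are subject to tests $0,\dots,i$, so by (3) they complete no earlier. Matches beyond $J$ start after $h^{++}$. Therefore $G(h)=h+\delta$, which is type (i). ∎

### C. Proof of Thm. VII.3

Let $\phi$ have size $s$ and $m$ windows. We temporarily allow the deadline $\infty$, and consider an instance whose finite deadlines are at most $K$.

*A backward automaton.* Expand each hold into a concatenation of literals. Expand each window into $a$ copies of $\top$, followed by a deadline check applied to $\Diamond\psi=[\psi]^{[0,\infty]}$. The resulting syntax tree has at most $2s$ nodes. Evaluate it on a finite word, with literals failing beyond the end, and write $\bar f=f+1$.

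For a node $\psi$, let $\kappa_1,\dots,\kappa_r$ be the right operands of the concatenations whose left operand contains $\psi$, innermost first. The *trail* of $\psi$ at $t$ is $(e_0,\dots,e_r)$, where $e_0=\bar f_\psi(t)$ and $e_i=\bar f_{\kappa_i}(e_{i-1})$. Trails at $t$ can be computed from the leaves upward:

- A true literal has $t+1$, followed by the trail of $\kappa_1$ at $t+1$ if $r\ge1$. A false literal has only $\infty$.
- A concatenation has the trail of its left operand without the first entry.
- A conjunction or disjunction has the trail of the operand with the larger or smaller first entry, respectively.
- The node $\Diamond\psi$ has the trail of $\psi$ at $t$ or its own trail at $t+1$, whichever has the smaller first entry.
- A deadline check keeps the trail of its operand, or replaces all entries by $\infty$.

The *type* of $t$ records the relative order of the at most $4s^2$ entries, which of them are infinite, and $\min(e-t,K+2)$ for each entry $e$. By the rules above, it is determined by the letter at $t$ and the type of $t+1$. The number of pairs consisting of a state and a type is at most
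$$Q(K)=|X|\big((4s^2+1)(K+2)\big)^{4s^2}.$$

Suppose that the instance does not complete on some initial path with $Q(K)+1$ states. Two positions $t<t'$ of this path have the same state and type. Repeating the segment between them leaves the type of position 0 unchanged. So the lasso obtained by repeating it forever violates the instance. Apply Prop. V.2 with $p=t$ and $g_1=\dots=g_D=t'-t$. It shows that any instance satisfied by this lasso completes before time $K^+=sQ(K)+1$.

*A gap among the deadlines.* Consider a relaxation with no deadline in the open interval $(K,K^+)$. Form its *limit* by replacing all deadlines $\ge K^+$ by $\infty$. By locality, the relaxation and its limit agree before time $K^+$. The preceding paragraph therefore shows that all runs satisfy the relaxation if and only if its limit completes on every initial path with $Q(K)+1$ states.

Put $K_0=0$ and $K_{i+1}=K_i^+$. The $m$ deadlines of any relaxation avoid one of the intervals $(K_i,K_{i+1})$ with $0\le i\le m$. By Prop. V.1(2) with $N=K_{i+1}$, we may lower its deadlines to at most $sK_{m+1}$ while preserving both this gap and the limit.

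*The procedure.* Enumerate all $i\le m$ and all relaxations with deadlines at most $sK_{m+1}$ that avoid $(K_i,K_{i+1})$. For each one, search backward through pairs of states and types for an initial path with $Q(K_i)+1$ states on which the limit does not complete. Answer yes if and only if some search finds none.

We have $\log K_{m+1}\le(2s)^{O(m+1)}\log(2|X|)$. This is at most exponential in the input length, even with binary constants. By Savitch's theorem, the procedure needs only exponential space. For fixed $\phi$, both the number of candidates and the size of each search are polynomial in $|X|$. ∎

## References

[1] C.-I. Vasile, D. Aksaray, and C. Belta. Time window temporal logic. arXiv:1602.04294, 2016. Item numbers refer to this version.

[2] D. Kamale, E. Karyofylli, and C.-I. Vasile. Automata-based optimal planning with relaxed specifications. arXiv:2107.13650, 2021.

[3] A. Ahmad, C.-I. Vasile, R. Tron, and C. Belta. Robustness measures and monitors for time window temporal logic. arXiv:2304.06645, 2023.

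[4] P. Smith, A. Ahmad, and K. Leahy. Robustness-based synthesis for time window temporal logic specifications via mixed-integer linear programming. arXiv:2606.30820, 2026.

[5] R. Alur, K. Etessami, S. La Torre, and D. Peled. Parametric temporal logic for "model measuring". *ACM Transactions on Computational Logic*, 2(3), 2001.

[6] O. Kupferman, N. Piterman, and M. Y. Vardi. From liveness to promptness. *Formal Methods in System Design*, 34(2), 2009.

[7] R. Alur, T. A. Henzinger, and M. Y. Vardi. Parametric real-time reasoning. In *STOC*, 1993.

[8] G. D. Birkhoff. Quelques théorèmes sur le mouvement des systèmes dynamiques. *Bulletin de la Société Mathématique de France*, 40, 1912.

[9] N. Beneš, P. Bezděk, K. G. Larsen, and J. Srba. Language emptiness of continuous-time parametric timed automata. In *ICALP*, 2015.

[10] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In *MFCS*, 2010.

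[11] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1), 2016.

[12] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
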